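\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{times}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title{\bf Maximin Share Allocations with Few Values:\\ Arithmetic Rigidity and a Bounded Number of Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

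\begin{abstract}
We consider exact maximin share (MMS) allocations of indivisible goods when each additive agent uses few distinct values. Such allocations are known to exist for arbitrary personalized pairs of values and for several discrete families of larger value sets. We show that every domain of larger value sets with this guarantee is thin. Let $\cD$ be a set of positive value vectors of length $d\ge3$, and suppose that an MMS allocation exists, for all multiplicities of the goods, whenever each agent takes her values from a vector in $\cD$. Then the closure of $\cD$ has measure zero. Moreover, along every analytic curve in $\cD$ other than a rescaling, all $d$ values are fixed rational combinations of two of them. Both conclusions hold even if the guarantee is required only for six agents. We then show that the failure can be confined to few agents. If each agent uses at most $d\ge2$ values of her own choice, all but $2d-4$ agents can receive their MMS, and each of the others is short by at most one good. Alternatively, all $n$ agents can receive their $1$-out-of-$(n+2d-4)$ MMS. Finally, exact MMS allocations exist for any three common values when all agents assign the highest value to the same number of goods.
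\end{abstract}

\section{Introduction}

When indivisible goods are divided among $n$ agents, a proportional share may be out of reach. The \emph{maximin share} (MMS) of \citet{budish2011} takes indivisibility into account. It is the largest value $t$ such that the agent could split the goods into $n$ bundles, each worth at least $t$ to her. An MMS allocation gives every agent at least this value. Such an allocation can fail to exist under additive valuations \citep{kurokawa2018}, so one would like to know which restrictions on preferences restore it.

A natural restriction lets each agent use only a few distinct values. The case of two values is settled. \citet{feige2022} proves existence for a common pair, \citet{ebadian2022} for personalized pairs with integer ratios, and \citet{zhang2026} for all personalized pairs. \citet[Open Problem~6]{amanatidis2023} ask what happens with more than two values. \citet{teh2026} gives positive answers for the value sets $\{0,1,k,k+1\}$, $\{0,1,2,2k\}$, and $\{0,1,2,3,4\}$, where each agent chooses her own set, scale, and integer $k\ge2$. His theorem also permits lexicographically dominant classes above these values.

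These families have a special arithmetic form. For two values, the integer-ratio condition turned out to be unnecessary, and one might hope that larger value sets behave similarly. Perhaps it is enough for the values to be close together, or far apart, or in geometric progression. Is there a substantial domain with three or more values on which exact MMS is guaranteed? If not, what does a small number of values guarantee?

\subsection{Our Results}

Our main theorem answers the first question negatively for domains that restrict the values but not their multiplicities. Let $\cD$ be a set of positive value vectors of length $d\ge3$ that guarantees exact MMS for $n$ agents, where $n=6$ or $n\ge8$. Theorem~\ref{thm:rigidity} shows that the closure of $\cD$ has measure zero. It also shows that every analytic curve in $\cD$ lies in a ray or in a two-dimensional subspace spanned by integer vectors. If $\cD$ is described by polynomial equations and inequalities, finitely many such rays and subspaces cover it. Thus an analytic family with the exact guarantee has no more degrees of freedom than the bivalued domain.

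The proof begins with one instance on three types of goods that has only two useful partitions. We rewrite this instance in a different basis of the lattice of count vectors. The multiplicities and the values change completely, but the relevant comparisons between bundles do not. Equidistribution theorems for three-dimensional lattices provide a suitable basis for almost every triple of values.

We answer the second question with a guarantee that does not deteriorate as the instance grows. Suppose that every agent uses at most $d\ge2$ nonnegative values. Theorem~\ref{thm:few} gives the full MMS to all but $2d-4$ agents, and each remaining agent would reach her MMS with one more good. It also gives an allocation in which everyone receives her share computed with $n+2d-4$ bundles. The agents need not agree on the values, their multiplicities, or the order of the goods. For fixed $d$, both allocations can be found in polynomial time.

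The counterexamples behind our main theorem use at least four numbers in total, which leaves the case of three values common to all agents. Theorem~\ref{thm:common} proves exact existence for every such triple when the agents share one boundary between value classes. It applies, for example, when all agents assign the highest value to the same number of goods. We do not settle three common values without this assumption.

\subsection{Related Work}

Besides the domains above, exact MMS is known for the values $\{0,1,2\}$ \citep{amanatidis2017} and for weakly lexicographic valuations \citep{ebadian2022}. \citet{feigegrinberg2026b} prove exact existence for bounded integer values and MMS bundles of bounded size, once $n$ is large enough in terms of those bounds.

The counterexamples of \citet{kurokawa2018}, \citet{feige2021}, and \citet{ezragarbuz2026} perturb a common valuation whose good partitions are highly constrained. Our initial instance follows the same plan. The additional step is to move it to almost every triple of values. For this step we use the standard correspondence between linear forms and trajectories of lattices \citep{dani1985}, together with theorems of \citet{shah2009} and \citet{kleinbock2021}.

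\citet{hosseinisearns2021} study how many agents can receive their full MMS. For general additive valuations, \citet{feigegrinberg2026a} show that $n+O(\log^2n)$ bundles suffice, so all but $O(\log^2n)$ agents can be served. \citet{farhat2026} shows that no constant number of extra bundles, unserved agents, or copied goods suffices in general. Theorem~\ref{thm:few} bounds all three quantities in terms of $d$ alone.

For $d=2$, Theorem~\ref{thm:few} is the theorem of \citet{zhang2026} for goods. He replaces all prefix constraints by one weighted constraint, and we apply this device separately in several intervals of ranks. Intervals containing few value changes, basic solutions of linear programs, and the use of spare bundles for leftover agents all appear in \citet{feigegrinberg2026a,feigegrinberg2026b}. Theorem~\ref{thm:common} extends the theorem of \citet{feige2022} for goods and, like his proof, exploits the comparability of agents who use the same values.

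\section{Preliminaries}\label{sec:preliminaries}

There are $n$ agents and a set $G$ of $m$ goods. Agent $i$ has a nonnegative additive valuation $v_i$. An allocation is a partition $(A_1,\dots,A_n)$ of $G$. For $K\ge1$, let $\MMS_K(v_i)$ be the largest $t$ for which $G$ has a partition into $K$ bundles, each worth at least $t$ to agent $i$. This is her \emph{$1$-out-of-$K$ MMS}, and her MMS is $\mu_i=\MMS_n(v_i)$. She \emph{accepts} a bundle if it is worth at least $\mu_i$ to her, and \emph{rejects} it otherwise.

\paragraph{Value domains.}
A \emph{$d$-type instance} consists of a supply $M\in\Z_{\ge0}^d$ and a value vector $\omega^i\in\R_{>0}^d$ for each agent. There are $M_j$ goods of type $j$, each worth $\omega^i_j$ to agent $i$. We identify a bundle with its count vector $x$, whose value to her is $\omega^i\cdot x$.

\begin{definition}[Safe domain]\label{def:safe}
A set $\cD\subseteq\R_{>0}^d$ is \emph{$n$-safe} if every $d$-type instance with $n$ agents whose value vectors lie in $\cD$ has an MMS allocation.
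\end{definition}

This is a weak requirement, since the agents agree on which goods are alike. An existence theorem that lets each agent assign the values from her own set to the goods arbitrarily implies safety of the corresponding domain.

We use two observations. Rescaling a valuation does not change which bundles are accepted, so the cone generated by an $n$-safe domain under positive rescaling is $n$-safe. Supplies may be zero, so the projection of an $n$-safe domain to any three coordinates is $n$-safe. We write $\overline\cD$ for the closure of $\cD$ in $\R_{>0}^d$. A \emph{rational plane} is a two-dimensional linear subspace spanned by integer vectors.

\paragraph{Ranks and demands.}
Each agent orders the goods by nonincreasing value, breaking ties in a fixed way. Let $\Top_i(z)$ be her first $z$ goods and let $v_i^z$ be the value of her $z$-th good, with $v_i^{m+1}=0$. A \emph{demand} is a nonnegative nondecreasing function $D$ on $\{1,\dots,m\}$, with the convention $D(0)=0$. It asks for $D(z)$ goods from $\Top_i(z)$, and its value is
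\begin{equation}\label{eq:value}
 V_i(D)=\sum_{z=1}^m\bigl(v_i^z-v_i^{z+1}\bigr)D(z).
\end{equation}
The function $V_i$ is linear and monotone. If $D(z)=|B\cap\Top_i(z)|$ for a bundle $B$, then $V_i(D)=v_i(B)$. Demands $D_1,\dots,D_n$ are \emph{feasible} if $\sum_iD_i(z)\le z$ for every $z$. The next lemma is the picking argument of \citet{bouveret2016}, with one demand rounded up.

\begin{lemma}\label{lem:rounding}
For feasible demands and any agent $j$, there is an allocation such that, for every $z$, we have $|A_j\cap\Top_j(z)|\ge D_j(z)$ and $|A_i\cap\Top_i(z)|\ge\floor{D_i(z)}$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Put $D'_j=\ceil{D_j}$ and $D'_i=\floor{D_i}$ for $i\ne j$. The sum $\sum_iD'_i(z)$ is an integer smaller than $z+1$, so these demands are feasible. In round $z=1,\dots,m$, let each agent $i$ pick her $D'_i(z)-D'_i(z-1)$ best remaining goods. At most $z$ picks occur in the first $z$ rounds, so each of them lies in the picker's top $z$ goods. Assign the leftover goods arbitrarily.
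\end{proof}

\section{Rigidity of Safe Domains}\label{sec:rigidity}

We now state the main result. Recall that a set is \emph{semialgebraic} if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

\begin{theorem}\label{thm:rigidity}
Let $d\ge3$, let $n=6$ or $n\ge8$, and let $\cD\subseteq\R_{>0}^d$ be $n$-safe.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item\label{item:null} The closure $\overline\cD$ has Lebesgue measure zero.
\item\label{item:curve} The image of every real-analytic map from an open interval to $\overline\cD$ lies in a ray from the origin or in a rational plane.
\item\label{item:semi} If $\cD$ is semialgebraic, it lies in a finite union of such rays and rational planes.
\end{enumerate}
The same statements hold for chores, with value vectors read as cost vectors and MMS defined by minimizing the largest bundle cost.
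\end{theorem}

\paragraph{Some domains that are not safe.}
By part~\ref{item:null}, it is not enough that three values lie within a factor $1+\varepsilon$ of one another, however small $\varepsilon>0$ is. Nor is it enough that each value exceeds the previous one by a large fixed factor. Lexicographic conditions escape the theorem because they also constrain the multiplicities. By part~\ref{item:curve}, the geometric progressions $(1,s,s^2)$ are not safe when $s$ ranges over any open interval of positive numbers. The same is true of the triples $(1,\sqrt2,s)$.

Neither alternative in part~\ref{item:curve} can be removed. A ray is safe because its agents are identical up to scale, and the positive vectors $(s,s,s')$ form a safe domain by \citet{zhang2026}. The two infinite families of \citet{teh2026} also lie in rational planes, namely $\omega_3=\omega_1+\omega_2$ and $\omega_2=2\omega_1$.

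\section{Moving a Counterexample Across Value Triples}\label{sec:transfer}

Throughout this section, fix $n=6$ or $n\ge8$. We first construct one three-type instance, and then show that copies of it occur near almost every triple of values.

\subsection{An Instance with Two Useful Partitions}

Put $p=n-1$ and write $p=a+b$ with $a,b$ coprime and $2\le a<b$. We may take $a=2$ if $p$ is odd, $a=p/2-1$ if $p\equiv0\pmod4$, and $a=p/2-2$ otherwise. Choose an integer $q>p$ with $bq\equiv1\pmod p$, and set
\[
 r=\frac{bq-1}{p},\qquad T=pq,\qquad \tau=rp(T+1).
\]
Define the linear functions
\[
 w(x)=px_1+qx_2+x_3,\qquad \psi(x)=bx_1+rx_2,\qquad \nu(x)=\psi(x)+rp\,w(x),
\]
and the five count vectors
\[
 P=(0,p,0),\quad Q=(q,0,0),\quad R=(r,a,1),\quad W=(0,0,T+1),\quad W'=(1,0,T+1-p).
\]
Substitution gives
\begin{equation}\label{eq:five}
 \nu(P)=\nu(R)=\nu(W)=\tau,\qquad \nu(Q)=\tau+1,\qquad \nu(W')=\tau+b.
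\end{equation}
The supply $M=(bq,ap,T+1)$ has the following two decompositions into $n$ vectors:
\begin{equation}\label{eq:two}
 M=aP+bQ+W\qquad\text{and}\qquad M=pR+W'.
\end{equation}

We show that no other decomposition reaches the target $\tau$. For the later change of basis, we must allow some vectors with a negative third coordinate. Call $x\in\Z^3$ \emph{admissible} if $x_1,x_2\ge0$ and at least one of the inequalities $x_3\ge0$ and $px_1+qx_2\le T$ holds.

\begin{lemma}\label{lem:two}
Up to order, \eqref{eq:two} lists all ways of writing $M$ as a sum of $n$ admissible vectors $x$ with $\nu(x)\ge\tau$.
\end{lemma}
\begin{proof}
Let $x$ be admissible with $\nu(x)\ge\tau$ and $w(x)\le T$. Then $px_1+qx_2\le T$. The identity
\begin{equation}\label{eq:psi}
 p\,\psi(x)=b(px_1+qx_2)-x_2
\end{equation}
gives $\psi(x)\le bq=rp+1$. If $w(x)\le T-1$, then $\nu(x)\le rpT+1<\tau$. Hence $w(x)=T$, which implies $x_3\ge0$ and $\psi(x)\ge rp=bq-1$. By \eqref{eq:psi},
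\[
 bx_3+x_2=p\bigl(bq-\psi(x)\bigr)\in\{0,p\}.
\]
Since $2b>p$, the pair $(x_2,x_3)$ is $(0,0)$, $(p,0)$, or $(a,1)$. Thus $x$ is $Q$, $P$, or $R$.

Now consider a decomposition of $M$. Every summand has $w\ge T$, and $w(M)=nT+1$. So $p$ summands belong to $\{P,Q,R\}$, and the last summand $y$ has $w(y)=T+1$. If $R$ occurs $j$ times, then $y_3=T+1-j$ and $py_1+qy_2=j$. Since $y_1,y_2\ge0$ and $j\le p<q$, we have $j\in\{0,p\}$. The case $j=p$ is the second decomposition. If $j=0$, then $y=W$, and the second coordinate shows that $P$ occurs $a$ times.
\end{proof}

\paragraph{An example with six agents.}
For $n=6$, take $(a,b,q)=(2,3,7)$. Then $M=(21,10,36)$, $\nu=(103,144,20)$, and $\tau=720$. Change the first value to $102.99$ for two agents and to $103.01$ for the other four. The first decomposition gives the two agents an MMS of at least $720$, so they reject $R$. The second gives the four agents an MMS of at least $720.04$, so they reject $P$ and $W$. No bundle changes in value by more than $0.21$, so Lemma~\ref{lem:two} applies to every MMS allocation. The partition $2P+3Q+W$ has three bundles that only two agents accept. The partition $5R+W'$ has five bundles that only four agents accept. Hence there is no MMS allocation.

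\medskip

Lemma~\ref{lem:two} survives small changes to both the values and the nonnegativity constraints. Define the affine map
\[
 F(x)=(px_1,\ qx_2,\ T-px_1-qx_2).
\]
An integer vector with $F(x)\ge0$ is admissible. We measure distances between affine maps coefficientwise and write $\one=(1,1,1)$.

\begin{lemma}\label{lem:stable}
There is $\delta_0>0$ with the following properties. Let an affine map $\widetilde F$ be within $\delta_0$ of $F+\frac12\one$, and let linear functions $\nu_1,\dots,\nu_n$ be within $\delta_0$ of $\nu$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item\label{item:keep} Each $x\in\{P,Q,R,W,W'\}$ satisfies $\widetilde F(x)\ge0$ and $|\nu_i(x)-\nu(x)|<\frac12$ for all $i$.
\item\label{item:nonew} If $x^1,\dots,x^n\in\Z^3$ sum to $M$ and satisfy $\widetilde F(x^i)\ge0$ and $\nu_i(x^i)\ge\tau-\frac12$ for all $i$, then they form one of the decompositions in \eqref{eq:two}.
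\end{enumerate}
\end{lemma}

The proof is a compactness argument and appears in Appendix~\ref{app:stable}.

\subsection{Generic Triples}

Let $\mathcal X$ be the space of lattices of covolume one in $\R^3$. A sequence in $\mathcal X$ converges if suitable bases converge. This space is locally compact, metrizable, and second countable, and it carries an $\mathrm{SL}_3(\R)$-invariant probability measure $\mu_{\mathcal X}$ of full support. For $\omega=(1,\omega_2,\omega_3)$ and $t\ge1$, put
\[
 \Lambda_t(\omega)=\bigl\{(t^2\,\omega\cdot x,\ x_2/t,\ x_3/t):x\in\Z^3\bigr\}\in\mathcal X.
\]
Its bounded vectors correspond to exchanges of $O(t)$ goods that change value by $O(t^{-2})$. Call $\omega$, and each positive multiple of it, \emph{generic} if every lattice in $\mathcal X$ is the limit of $\Lambda_{t_k}(\omega)$ for some sequence $t_k\to\infty$.

We use the following known result. Case~(i) is due to \citet{shah2009}, and there every sequence $t_k\to\infty$ works. Case~(ii) is due to \citet{kleinbock2021}.

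\begin{theorem}[Shah; Kleinbock, de Saxc\'e, Shah, and Yang]\label{thm:equi}
Let $I$ be a compact interval of positive length. Suppose that $\varphi:I\to\R^2$ is either (i) real-analytic with image not contained in a line, or (ii) of the form $\varphi(s)=(s,\lambda s+\lambda')$ with $(\lambda,\lambda')\notin\mathbb Q^2$. Then there is a sequence $t_k\to\infty$ such that every compactly supported continuous function $f$ on $\mathcal X$ satisfies
\[
 \frac1{|I|}\int_I f\bigl(\Lambda_{t_k}(1,\varphi(s))\bigr)\,ds\ \longrightarrow\ \int f\,d\mu_{\mathcal X}.
\]
\end{theorem}

Appendix~\ref{app:generic} derives the following standard consequence.

\begin{lemma}\label{lem:generic}
Almost every positive triple is generic. If $\varphi$ satisfies (i) or (ii) of Theorem~\ref{thm:equi} on an open interval, then $(1,\varphi(s))$ is generic for almost every $s$ in that interval.
\end{lemma}

\subsection{The Transfer Theorem}

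At a generic triple, arbitrarily small disagreements in any prescribed direction can destroy exact MMS. The disagreement need only be accurate up to a fixed fraction of its size.

\begin{theorem}\label{thm:transfer}
Let $\omega=(1,\omega_2,\omega_3)$ be positive and generic, and let $\eta\in\R^3$ not be a multiple of $\omega$. There are $\rho>0$, nonzero numbers $\varepsilon_k\to0$, and supplies $M_k\in\Z_{\ge0}^3$ with the following property. If two agents have value vectors within distance $\rho|\varepsilon_k|$ of $\omega+\varepsilon_k\eta$, and the other $n-2$ agents have value vectors within that distance of $\omega-\varepsilon_k\eta$, then the instance with supply $M_k$ has no MMS allocation. The same statement holds for chores.
\end{theorem}

\begin{proof}
We orient the instance according to $\eta$, change the basis, and then compare the agents' values.

\paragraph{Orienting the instance.}
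Let $\Omega$ be the diagonal matrix with diagonal $\omega$, and put $\xi=\Omega^{-1}\eta$. The coordinates of $\xi$ are not all equal. Choose $\sigma\in\{1,-1\}$ so that the sorted coordinates $\zeta_1\le\zeta_2\le\zeta_3$ of $\sigma\xi$ satisfy $\zeta_2-\zeta_1\ge\zeta_3-\zeta_2$. This is possible because changing the sign exchanges the two gaps. In particular, $\zeta_2>\zeta_1$.

Permute the coordinates of $F$ to obtain an affine map $H$ with $\sigma\xi\cdot H(x)=\zeta\cdot F(x)$. Let $H_0$ be the linear part of $H$, and put $\ell(x)=\sigma\xi\cdot H_0x$. We have $F(P)=(0,T,0)$, $F(W)=(0,0,T)$, and $F(R)=(bq-1,aq,1)$. Therefore
\begin{equation}\label{eq:tilt}
 \ell(W)-\ell(R)\ \ge\ \ell(P)-\ell(R)=(bq-1)(\zeta_2-\zeta_1)-(\zeta_3-\zeta_2)\ >\ 0.
\end{equation}

\paragraph{Changing the basis.}
Any two coordinates of $H_0x$ determine $(x_1,x_2)$, and the coefficient of $x_3$ in $\nu$ is nonzero. We can therefore choose $\kappa>0$ so that
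\[
 x\longmapsto\bigl(\kappa\nu(x),\ (H_0x)_2/\omega_2,\ (H_0x)_3/\omega_3\bigr)
\]
has determinant $\pm1$. By genericity, the image of $\Z^3$ under this map is the limit of $\Lambda_{t_k}(\omega)$ for some $t_k\to\infty$. Convergence of bases gives matrices $L_k\in\mathrm{GL}_3(\Z)$ such that, for every $x$,
\[
 t_k^2\,\omega\cdot L_kx\to\kappa\nu(x),\qquad \omega_j(L_kx)_j/t_k\to(H_0x)_j\quad(j=2,3).
\]
The coordinates of $H_0x$ sum to zero, and $\omega\cdot L_kx/t_k\to0$. Hence the second limit also holds for $j=1$, that is, $\Omega L_k/t_k\to H_0$.

By rounding, choose $o_k\in\Z^3$ with $\Omega o_k/t_k\to H(0)+\frac12\one$. The map $\Phi_k(x)=L_kx+o_k$ is a bijection of $\Z^3$, and
\begin{equation}\label{eq:limit}
 \Omega\Phi_k/t_k\ \longrightarrow\ H+\tfrac12\one.
\end{equation}
Set $M_k=L_kM+no_k$. The allocations of $M_k$ are exactly the tuples $(\Phi_k(x^1),\dots,\Phi_k(x^n))$ with $x^i\in\Z^3$, $\sum_ix^i=M$, and $\Phi_k(x^i)\ge0$ for all $i$.

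\paragraph{Comparing values.}
Put $\varepsilon_k=\sigma\delta\kappa t_k^{-3}$, where $\delta>0$ is chosen below. Agent $i$ has a value vector $\omega^i=\omega+\varepsilon_k(\pm\eta+e^i)$ with $\|e^i\|\le\rho$. Call her \emph{positive} or \emph{negative} according to the sign. There are two positive agents. Her value for $\Phi_k(x)$ is an increasing affine function of
\begin{align*}
 \nu_i(x)&:=\kappa^{-1}t_k^2\,\omega^i\cdot L_kx\\
 &\phantom{:}=\kappa^{-1}t_k^2\,\omega\cdot L_kx+\delta\sigma(\pm\xi+\Omega^{-1}e^i)\cdot\Omega L_kx/t_k.
\end{align*}
As $k\to\infty$, the difference between $\nu_i$ and the linear function
\begin{equation}\label{eq:nu-limit}
 x\longmapsto\nu(x)+\delta\bigl(\pm\ell(x)+\sigma\,\Omega^{-1}e^i\cdot H_0x\bigr)
\end{equation}
tends to zero, uniformly over $\|e^i\|\le\rho$.

By \eqref{eq:tilt}, we can fix $\rho>0$ so that $|\Omega^{-1}e\cdot H_0(Y-R)|\le\frac12\ell(Y-R)$ whenever $Y\in\{P,W\}$ and $\|e\|\le\rho$. Next fix $\delta$ so that every function \eqref{eq:nu-limit} is within $\delta_0/2$ of $\nu$. For all large $k$, Lemma~\ref{lem:stable} applies to $\nu_1,\dots,\nu_n$ and, by \eqref{eq:limit}, to $\Omega\Phi_k/t_k$ with its coordinates permuted back. Since $\nu(P)=\nu(R)=\nu(W)$, for all large $k$ we also have
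\begin{equation}\label{eq:signs}
\begin{aligned}
 \nu_i(R)&<\min\{\nu_i(P),\nu_i(W)\}&&\text{for positive agents},\\
 \nu_i(R)&>\max\{\nu_i(P),\nu_i(W)\}&&\text{for negative agents}.
\end{aligned}
\end{equation}
Discard the finitely many other indices $k$.

\paragraph{Excluding an MMS allocation.}
By Lemma~\ref{lem:stable}\ref{item:keep}, both decompositions in \eqref{eq:two} give partitions of $M_k$ into nonnegative vectors. In particular, $M_k\ge0$. The same property and \eqref{eq:five} show that $\nu_i(Q)$ and $\nu_i(W')$ exceed $\nu_i(P)$, $\nu_i(R)$, and $\nu_i(W)$. Thus, if agent $i$ accepts $\Phi_k(x)$, then $\nu_i(x)\ge\min\{\nu_i(P),\nu_i(W)\}$ when she is positive, and $\nu_i(x)\ge\nu_i(R)$ when she is negative. In both cases $\nu_i(x)\ge\tau-\frac12$.

By Lemma~\ref{lem:stable}\ref{item:nonew}, an MMS allocation must come from \eqref{eq:two}. By \eqref{eq:signs}, the first decomposition has $a+1\ge3$ bundles that all negative agents reject, while there are only two positive agents. The second has $n-1$ bundles that both positive agents reject. Neither can be assigned.

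For chores, choose $\kappa<0$ instead. The cost of $\Phi_k(x)$ is then a decreasing affine function of $\nu_i(x)$, and the rest of the proof is unchanged.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:rigidity}}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
The argument is the same for goods and chores. For parts \ref{item:null} and \ref{item:curve}, we may assume that $\cD$ is closed under positive rescaling. Suppose first that $d=3$. For $\omega$ and $\eta$ as in Theorem~\ref{thm:transfer}, let $B_k^+$ and $B_k^-$ be the open balls of radius $\rho|\varepsilon_k|$ around $\omega\pm\varepsilon_k\eta$. An $n$-safe domain cannot meet both balls. Since they are open, its closure cannot meet both either.

\paragraph{Part~\ref{item:null} for triples.}
If $\overline\cD$ has positive measure, then Lemma~\ref{lem:generic} and the Lebesgue density theorem give a generic density point $\omega$ of $\overline\cD$. Rescale so that $\omega_1=1$, and take $\eta=(0,0,1)$. Each ball $B_k^\pm$ occupies a fixed positive fraction of the ball of radius $(1+\rho)|\varepsilon_k|$ around $\omega$. Both therefore meet $\overline\cD$ for large $k$, a contradiction.

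\paragraph{Part~\ref{item:curve} for triples.}
Dividing by the first coordinate, write the curve as $\omega(s)=(1,\varphi(s))$. Suppose that it lies in neither a ray nor a rational plane. If the image of $\varphi$ is not contained in a line, case~(i) of Theorem~\ref{thm:equi} applies. Otherwise the image contains a segment of a line that has no equation with rational coefficients. Replace the curve by this segment. After exchanging types two and three if necessary, it can be parametrized as in case~(ii).

In both cases $\varphi'$ has only isolated zeros. By Lemma~\ref{lem:generic}, there is $s_0$ such that $\omega(s_0)$ is generic and $\eta=(0,\varphi'(s_0))$ is nonzero. Apply Theorem~\ref{thm:transfer} to this point and direction. For large $k$,
\[
 \omega(s_0\pm\varepsilon_k)=\omega(s_0)\pm\varepsilon_k\eta+o(|\varepsilon_k|)\in B_k^\pm,
\]
again a contradiction.

\paragraph{More than three values.}
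Part~\ref{item:null} follows by projecting to the first three coordinates. For part~\ref{item:curve}, suppose that the curve is not contained in a ray, and choose $i,j$ with $\omega_i(s)/\omega_j(s)$ nonconstant. For every other index $l$, the result for triples gives a nonzero integer relation among the functions $\omega_i,\omega_j,\omega_l$. Its coefficient on $\omega_l$ is nonzero, since $\omega_i/\omega_j$ is nonconstant. Every coordinate is therefore a fixed rational combination of $\omega_i$ and $\omega_j$.

\paragraph{Part~\ref{item:semi}.}
The set $\{\omega/\omega_1:\omega\in\cD\}$ is semialgebraic. It is a finite union of analytic submanifolds, each analytically diffeomorphic to an open cube \citep[Section~2.9]{bochnak1998}. If one of them had dimension at least two, its projection to some two coordinates $j,l\ge2$ would have nonempty interior. The rescalings of the triples $(1,\omega_j,\omega_l)$ would then contradict part~\ref{item:null}. The pieces of dimension zero give rays, and part~\ref{item:curve} applies to those of dimension one.
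\end{proof}

\section{Bounding the Number of Exceptions}\label{sec:few}

We now allow each agent to assign her values to the goods arbitrarily. The number of types of goods can then grow with the instance, even if each agent uses only three values. Zero counts as a value.

\begin{theorem}\label{thm:few}
Let $d\ge2$, and suppose that each agent assigns at most $d$ distinct nonnegative values to the goods.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item\label{item:most} There is an allocation in which at most $2d-4$ agents receive less than their MMS, and each of these agents would reach her MMS by adding one good from outside her bundle.
\item\label{item:ordinal} There is an allocation in which every agent $i$ receives at least $\MMS_{n+2d-4}(v_i)$.
\end{enumerate}
For fixed $d$ and rational values, both allocations can be computed in polynomial time.
\end{theorem}

Feasibility of demands consists of $m$ inequalities. The main step replaces them by at most $2d-2$ stronger linear inequalities that the equal division still satisfies. A basic solution then leaves few agents fractional.

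\begin{lemma}\label{lem:demands}
Under the assumption of Theorem~\ref{thm:few}, let $K\ge n$ and $t_i\le\MMS_K(v_i)$. There are demands $D_1,\dots,D_n$ with $V_i(D_i)\ge t_i$ for all $i$ and $\sum_iD_i(z)\le nz/K$ for all $z$, such that at most $2d-3$ of them are not integer-valued.
\end{lemma}
\begin{proof}
Call $z\in\{1,\dots,m-1\}$ a \emph{cut} of agent $i$ if $v_i^z>v_i^{z+1}$, and let $Z_i$ be her set of cuts. List the cuts of all agents, with multiplicity, as $z_1\le\dots\le z_s$, where $s\le(d-1)n$. Let $h_1<\dots<h_c=m$ be the elements of
\[
 \{z_{jn}:1\le j\le d-2,\ jn\le s\}\cup\{m\},
\]
and put $h_0=0$. Then $c\le d-1$. Each open interval $J_l=(h_{l-1},h_l)$ contains at most $n$ entries of the list, because any $n+1$ consecutive entries include some $z_{jn}$ with $j\le d-2$.

\paragraph{The linear program.}
Fix a partition $B_{i1},\dots,B_{iK}$ into bundles worth at least $t_i$ to agent $i$. For weights $\lambda_{ij}\ge0$ with $\sum_j\lambda_{ij}=1$, put $X_i(z)=\sum_j\lambda_{ij}|B_{ij}\cap\Top_i(z)|$. Then $V_i(X_i)\ge t_i$. For $l=1,\dots,c$, consider the inequalities
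\begin{equation}\label{eq:lp}
 \sum_iX_i(h_l)\le\frac nK\,h_l,
 \qquad
 \sum_i\ \sum_{z\in Z_i\cap J_l}\frac{X_i(z)-X_i(h_{l-1})}{z-h_{l-1}}\le\frac nK.
\end{equation}
The weights $\lambda_{ij}=1/K$ give $X_i(z)=z/K$. They satisfy \eqref{eq:lp}, since the double sum has at most $n$ terms.

Minimize $\sum_iX_i(m)$ subject to the other $2c-1$ inequalities in \eqref{eq:lp}. A basic optimal solution satisfies all of \eqref{eq:lp} and has at most $n+2c-1$ positive weights. Every agent has a positive weight, so at most $2c-1\le2d-3$ agents have more than one. For all other agents, $X_i$ is integer-valued.

\paragraph{The demands.}
Put $D_i(z)=X_i(z')$, where $z'$ is the largest element of $Z_i\cup\{0,m\}$ not exceeding $z$. Only ranks in $Z_i\cup\{m\}$ contribute to \eqref{eq:value}, so $V_i(D_i)=V_i(X_i)\ge t_i$. Since $D_i\le X_i$, the required bound holds at each $h_l$.

Now let $z\in J_l$, and let $S_i$ be agent $i$'s contribution to the double sum in \eqref{eq:lp}. If $z'\le h_{l-1}$, then $D_i(z)\le X_i(h_{l-1})$. Otherwise $z'\in Z_i\cap J_l$, and $D_i(z)\le X_i(h_{l-1})+(z'-h_{l-1})S_i$, because all terms of $S_i$ are nonnegative. In both cases $D_i(z)\le X_i(h_{l-1})+(z-h_{l-1})S_i$. Summing gives
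\[
 \sum_iD_i(z)\le\frac nK\,h_{l-1}+\frac nK\,(z-h_{l-1})=\frac{nz}K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
For part~\ref{item:most}, apply Lemma~\ref{lem:demands} with $K=n$ and $t_i=\mu_i$. Then apply Lemma~\ref{lem:rounding}, choosing as $j$ an agent with a non-integer demand if there is one. Agent $j$ and all agents with integer demands receive their MMS. At most $2d-4$ agents remain. If such an agent $i$ falls short, adding her best good outside $A_i$ gives her at least $\min\{z,\floor{D_i(z)}+1\}\ge D_i(z)$ goods of $\Top_i(z)$ for every $z$. Its value is therefore enough to bring her to $\mu_i$.

For part~\ref{item:ordinal}, put $K=n+2d-4$ and $t_i=\MMS_K(v_i)$. Lower each singleton value above $t_i$ to $t_i$. This does not change which bundles are worth at least $t_i$, and it does not increase the number of distinct values. Apply Lemma~\ref{lem:demands} to the truncated valuations and choose $j$ as before. Add the function $z/K$ to each of the other non-integer demands. There are at most $2d-4$ of them, so the demands remain feasible. Each modified demand has value at least $t_i+v_i(G)/K\ge2t_i$. By \eqref{eq:value}, rounding it down loses at most $v_i^1\le t_i$. Lemma~\ref{lem:rounding} therefore meets every target.

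An agent has at most $(m+1)^d$ count vectors of bundles, so for fixed $d$ her optimal $K$-partition can be found by dynamic programming. The remaining steps are one linear program and one picking sequence.
\end{proof}

\section{Three Common Values}\label{sec:common}

When all agents use the same three values, one shared class boundary is enough to remove the exceptions.

\begin{theorem}\label{thm:common}
Suppose that all singleton values lie in $\{\alpha,\beta,\gamma\}$, where $\alpha>\beta>\gamma\ge0$. Suppose also that there is an integer $h$ such that each agent has exactly $h$ goods worth $\alpha$ or exactly $h$ goods worth at least $\beta$. Then an MMS allocation exists.
\end{theorem}

The case $h=m$ contains the theorem of \citet{feige2022} for goods. The statement fails for four common values. Indeed, apply Theorem~\ref{thm:transfer} to a generic triple with $\omega_1>\omega_2>\omega_3$ and to $\eta=(0,0,1)$. The resulting instances use only the values $\omega_1$, $\omega_2$, and $\omega_3\pm\varepsilon_k$, and all agents agree on which goods have each of the two highest values.

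The proof groups the agents by their other class boundary. Agents whose boundaries are close can all use the bundle counts of the member with the largest MMS. Groups whose boundaries are far apart do not compete for the goods at those boundaries. Only two linear constraints remain, and they leave at most one agent fractional. Appendix~\ref{app:common} gives the details.

\section{Discussion}\label{sec:discussion}

Our results give two answers to the question of what few values imply for MMS. An exact guarantee that holds for all multiplicities requires a domain of measure zero, and an analytic family with that guarantee is generated by two of its values. Without any arithmetic assumption, a bound on the number of values still bounds the number of agents who must fall short.

The condition in Theorem~\ref{thm:rigidity} is necessary but not sufficient: both value vectors in the six-agent example lie in the rational plane $5\omega_2=36\omega_3$. It would be interesting to determine which rational planes are safe, starting with the two that contain the families of \citet{teh2026}. Our proof also does not cover $n\in\{3,4,5,7\}$.

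Two further questions concern the positive results. We do not know whether Theorem~\ref{thm:common} holds without a shared boundary. We also do not know the optimal number of exceptions in Theorem~\ref{thm:few}\ref{item:most}. It is one or two for $d=3$, and it is unbounded as $d$ grows \citep{farhat2026}.

\subsection*{Declaration of generative AI use}

The proofs and the text were produced by an AI model. No proof relies on a computer search.

\appendix

\section{Proofs for Section~\ref{sec:transfer}}

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

\begin{proof}
Each of the five vectors satisfies $F(x)\ge0$, so property~\ref{item:keep} holds for all sufficiently small $\delta_0$.

Suppose that property~\ref{item:nonew} fails for arbitrarily small $\delta_0$. Then there is a sequence of violating tuples $(x^1,\dots,x^n)$ whose maps converge to $F+\frac12\one$ and $\nu$. We first show that these tuples are bounded. Otherwise, pass to a subsequence along which $\max_i\|x^i\|\to\infty$ and the tuples divided by this maximum converge. The limit $(y^1,\dots,y^n)$ is nonzero. Writing $F_0$ for the linear part of $F$, it satisfies
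\[
 \sum_iy^i=0,\qquad F_0y^i\ge0,\qquad \nu(y^i)\ge0.
\]
The coordinates of $F_0y^i$ sum to zero, so they all vanish, and $y^i_1=y^i_2=0$. The last inequality then gives $y^i_3\ge0$. Since the vectors sum to zero, they are all zero, a contradiction.

The tuples are bounded and integral, so one of them occurs infinitely often. In the limit it satisfies $F(x^i)\ge-\frac12\one$ and $\nu(x^i)\ge\tau-\frac12$. Both $F$ and $\nu$ are integer-valued on $\Z^3$. Hence each $x^i$ is admissible and has $\nu(x^i)\ge\tau$. By Lemma~\ref{lem:two}, the tuple is one of the decompositions in \eqref{eq:two}, so it was not a violation.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

\begin{proof}
Let $\varphi$ satisfy (i) or (ii) on an open interval. It satisfies the same condition on every compact subinterval of positive length; in case~(i) this follows from analyticity. Fix a countable base of nonempty open sets of $\mathcal X$. If $(1,\varphi(s))$ is not generic, then $s$ belongs to one of the countably many closed sets
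\[
 E=\{s:\Lambda_t(1,\varphi(s))\notin\mathcal O\text{ for all }t\ge t_0\},
\]
where $\mathcal O$ is in the base and $t_0$ is a positive integer.

Suppose that such a set $E$ has positive measure. Choose a continuous function $f:\mathcal X\to[0,1]$ with compact support in $\mathcal O$ and integral $\theta>0$. By the Lebesgue density theorem, there is a compact interval $I$ with $|I\setminus E|<\theta|I|/2$. The average of $f(\Lambda_t(1,\varphi(s)))$ over $I$ is then less than $\theta/2$ for every $t\ge t_0$. This contradicts Theorem~\ref{thm:equi} and proves the second statement.

For the first statement, apply the second to each parabola $\varphi(s)=(s,s^2+u)$. The nongeneric points $(1,\omega_2,\omega_3)$ form a countable union of closed sets, and $(s,u)\mapsto(s,s^2+u)$ preserves area. By Fubini's theorem, almost every such point is generic. Genericity is invariant under positive rescaling, so almost every positive triple is generic.
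\end{proof}

\section{Proof of Theorem~\ref{thm:common}}\label{app:common}

\begin{proof}
Call an agent \emph{left} if she has exactly $h$ goods worth at least $\beta$, and \emph{right} otherwise. A right agent has exactly $h$ goods worth $\alpha$. The \emph{premium} goods of a left agent are those worth $\alpha$ to her, and the premium goods of a right agent are those worth $\beta$. Let $\theta_i$ be the number of agent $i$'s premium goods.

The \emph{profile} of a bundle for agent $i$ is $(x,y,r)$, where $x$ counts its goods in $\Top_i(h)$, $y$ counts its other goods, and $r$ counts its premium goods. The value of a profile is
\begin{equation}\label{eq:profile}
 \alpha r+\beta(x-r)+\gamma y\quad\text{on the left},\qquad
 \alpha x+\beta r+\gamma(y-r)\quad\text{on the right}.
\end{equation}
Among agents on one side, the sorted values, and therefore the MMS, are nondecreasing in $\theta_i$.

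\paragraph{Forming groups.}
Treat the two sides separately. Number the agents on one side so that $\theta_1\ge\dots\ge\theta_k$. The first agent $s$ who is not yet in a group becomes the leader of a new group. Let $(x_j,y_j,r_j)$, for $j=1,\dots,n$, be the profiles in her MMS partition, with $r_1\ge\dots\ge r_n$. They sum to $(h,m-h,\theta_s)$. Put $u_j=\sum_{l>j}r_l$. Let $e\ge1$ be the least integer such that $s+e>k$ or $\theta_{s+e}<u_e$. The group consists of agents $s,\dots,s+e-1$. By construction,
\[
 \theta_{s+j-1}\ge u_{j-1}\quad\text{for }j=1,\dots,e.
\]
Every convex combination of the leader's profiles has value at least the MMS of every member.

Suppose that the $j$-th member $i$ of each group is assigned a premium count $r(i)\le r_j$, where $r_j$ refers to her own leader. We claim that every agent $i$ on this side satisfies
\begin{equation}\label{eq:premium}
 \sum_{i'=i}^kr(i')\le\theta_i.
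\end{equation}
Argue backwards through the groups. The agents after a group have total premium count at most $u_e$: either there are none, or by induction their total is at most $\theta_{s+e}<u_e$. For $i=s+j-1$, the left side of \eqref{eq:premium} is thus at most $r_j+\dots+r_e+u_e=u_{j-1}\le\theta_i$.

\paragraph{Selecting profiles.}
Now consider the groups on both sides together. Let group $g$ have $e_g$ members and leader profiles $(x_{gj},y_{gj},r_{gj})$. Minimize $\sum_{g,j}\lambda_{gj}y_{gj}$ subject to
\[
 0\le\lambda_{gj}\le1,\qquad \sum_j\lambda_{gj}=e_g\ \text{ for every }g,\qquad \sum_{g,j}\lambda_{gj}x_{gj}\le h.
\]
The choice $\lambda_{gj}=e_g/n$ is feasible and has objective value $m-h$. Take an optimal vertex, and suppose that it has $f$ fractional variables, lying in $f'$ groups. Only $f'+1$ tight constraints can involve these variables, so $f\le f'+1$. Each of these groups contains at least two of them, so $f\ge2f'$. Hence either no variable is fractional, or exactly two are, in which case they lie in one group and sum to one.

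In each group, select the profiles with weight one. If the group has a fractional pair, also select the corresponding convex combination and give it the smaller of the two indices. Group $g$ now has $e_g$ profiles with distinct indices. Assign them to its members in increasing order of index. The $j$-th member receives premium count at most $r_{gj}$, so \eqref{eq:premium} holds on each side. The assigned profiles $(x(i),y(i),r(i))$ also satisfy $\sum_ix(i)\le h$ and $\sum_iy(i)\le m-h$. At most one of them is not integral.

\paragraph{Allocating goods.}
Write $[z\ge z_0]$ for the indicator of $z\ge z_0$. Give an agent $i$ with assigned profile $(x,y,r)$ the demand
\[
 D_i(z)=
 \begin{cases}
 r[z\ge\theta_i]+(x-r)[z\ge h]+y[z\ge m]&\text{if she is left},\\
 x[z\ge h]+r[z\ge h+\theta_i]+(y-r)[z\ge m]&\text{if she is right}.
 \end{cases}
\]
All coefficients are nonnegative. An indicator with threshold zero has coefficient zero, by \eqref{eq:premium} and $\sum_ix(i)\le h$. For $z_0\ge1$, the indicator $[z\ge z_0]$ has value $v_i^{z_0}$. Thus $V_i(D_i)$ is at least the value in \eqref{eq:profile}, and hence at least $\mu_i$.

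It remains to check feasibility. For $z<h$, only left agents with $\theta_i\le z$ contribute, and \eqref{eq:premium} bounds their total by $z$. For $h\le z<m$, the total is $\sum_ix(i)$ plus the premium counts of the right agents with $\theta_i\le z-h$. This is at most $h+(z-h)$. At $z=m$, the total is at most $h+(m-h)$. Lemma~\ref{lem:rounding}, applied with the fractional agent as $j$ if there is one, gives an MMS allocation.
\end{proof}

\end{document}
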